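# Graph Minors Govern the Sample Complexity of Spectral Laplacian Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Laplacian learned from a Laplacian-constrained Gaussian Markov random field (LGMRF) is used through its quadratic form and its spectrum. We study how many samples are needed to estimate that form within a factor $e^{\pm\varepsilon}$ in every direction, when the edges lie in a given candidate graph on $p$ nodes and the weights are arbitrary. First, for every graph and all small $\varepsilon$, the answer is $r/\varepsilon^2$ up to logarithmic factors, where $r$ is the largest rank of a minimal edge cut. A polynomial-time Newton-type estimator attains it. Second, at fixed accuracy, polylogarithmically many samples suffice if and only if the largest $K_{2,k}$ minor has polylogarithmic size. As a consequence, every minor-closed family has one of exactly three sample complexities: $\varepsilon^{-2}$, $\min\{\varepsilon^{-3},p\varepsilon^{-2}\}$, or $p\varepsilon^{-2}$. Grids with one, two and three rows realize the three cases.

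## 1 INTRODUCTION

Graph filtering, sampling and spectral clustering all start from a Laplacian matrix (Shuman et al., 2013). When the matrix is unknown, a standard approach treats it as the precision matrix of a Gaussian field and fits it to observed signals, often with the edges restricted to a candidate set (Egilmez et al., 2017). The guarantee these applications need is spectral approximation (Spielman and Teng, 2011): the estimated and true quadratic forms should agree up to a factor close to one. This controls all eigenvalues, cuts and effective resistances at once.

Medvedovsky et al. (2024) gave a proximal Newton method for sparse LGMRF estimation that restricts each update to a free set of edges. They obtained accurate estimates of planar graphs from fewer samples than nodes. The theory of this regime, however, either averages the error over the spectrum or makes assumptions on the weights. It does not say which edge sets allow the whole Laplacian to be learned from few samples.

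**Contribution.** We answer this question in terms of graph minors. Our starting point is the restricted Hessian of the Newton problem of Medvedovsky et al. (2024). We show that the spectral error associated with its inverse is controlled, for all weights, by the ranks of the minimal cuts. This leads to an efficient estimator that is nearly optimal for every graph at high accuracy. At lower accuracy, the nonnegativity of the weights also helps. We capture this effect in a deterministic theorem: without a large $K_{2,k}$ minor, two Laplacians that nearly agree on all small vertex sets nearly agree globally. Together with two lower bounds, these results classify all minor-closed families.

**Organization and notation.** Section 2 states the problem and the main theorem. Section 3 presents the estimators, Section 4 discusses related work, and Section 5 gives examples. The proofs are in the appendices.

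Let $b_{uv}=e_u-e_v$. For a symmetric matrix $M$, write $M(x,y)=x^TMy$ and $M(x)=M(x,x)$. For a Laplacian, write $\|x\|_M^2=M(x)$. Inverses and powers of Laplacians are taken on $\mathbf 1^\perp$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $c,C,\lesssim,O(\cdot)$ involve only absolute constants, and $\tilde\Theta$ hides powers of $\log(p/\varepsilon)$.

The effective resistance is $R(u,v)=b_{uv}^TL^{-1}b_{uv}$. We use the maximum principle, Rayleigh monotonicity, and the standard relations (Lyons and Peres, 2016)
$$b_{uv}b_{uv}^T\preceq R(u,v)L,\qquad w_eR(e)\le 1,\qquad \sum_e w_eR(e)=p-1. \tag{1}$$

## 2 PROBLEM FORMULATION

### 2.1 Model and Loss

Let $G=(V,E)$ be a known connected graph with $p\ge3$ vertices. Let $\mathcal L(G)$ be the set of matrices $L=\sum_{e\in E}w_eb_eb_e^T$ with $w\ge0$ and rank $p-1$. Weights may vanish, so the true graph is an unknown connected spanning subgraph of $G$. We observe $n$ independent samples from $\mathcal N(0,L^\dagger)$ and write $S$ for their empirical covariance. The loss is the metric
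$$\operatorname{dist}(\hat L,L)=\max_{0\ne x\perp\mathbf 1}\left|\log\frac{\hat L(x)}{L(x)}\right|.$$
Let $n(G,\varepsilon)$ be the least $n$ for which some estimator has loss at most $\varepsilon$ with probability at least $3/4$, for every $L\in\mathcal L(G)$.

### 2.2 Graph Parameters and Main Result

A *bond* is the set of edges between the two parts of a partition $(A,B)$ of $V$ in which both parts induce connected subgraphs. Its *rank* is the dimension of the span of its vectors $b_e$. We use three parameters:

- $r$, the largest rank of a bond of $G$;
- $k$, the largest integer such that $K_{2,k}$ is a minor of $G$;
- $\tau$, the treewidth of $G$, which satisfies $\tau\le2k$ (Bodlaender et al., 1997).

**Theorem 1.** *For every connected $G$ and every $0<\varepsilon\le c$,*
$$\frac{c}{\varepsilon^2}\max\Big\{k,\ \min\{r,1/\varepsilon\}\Big\}\ \le\ n(G,\varepsilon)\ \le\ \frac{C\log^{11}(p/\varepsilon)}{\varepsilon^2}\min\Big\{r,\ \frac{k\tau^{3/2}}{\varepsilon}\Big\}.$$
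*The lower bound $ck/\varepsilon^2$ holds even if the true graph is known to be a spanning tree of $G$.*

Thus $n(G,\varepsilon)=\tilde\Theta(r/\varepsilon^2)$ for every graph once $\varepsilon\le c/r$. At fixed accuracy, $n(G,\varepsilon)$ lies between $k$ and $k^{5/2}$ up to logarithmic factors, and is $\tilde\Theta(k)$ for bounded treewidth. For bounded $k$, the bounds match at every accuracy.

A *fan* is a path together with one more vertex adjacent to all vertices of the path.

**Corollary 1.** *Let $\mathcal G$ be a minor-closed family with arbitrarily large connected members. The maximum of $n(G,\varepsilon)$ over its connected $p$-vertex members is*

1. *$\tilde\Theta(\varepsilon^{-2})$, if $\mathcal G$ omits some fan and some $K_{2,k}$;*
2. *$\tilde\Theta(\min\{\varepsilon^{-3},p\varepsilon^{-2}\})$, if $\mathcal G$ contains all fans but omits some $K_{2,k}$;*
3. *$\tilde\Theta(p\varepsilon^{-2})$, if $\mathcal G$ contains every $K_{2,k}$.*

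*The constants may depend on $\mathcal G$.*

Both statements are proved in Appendix D.

## 3 METHOD

### 3.1 The Restricted Hessian and Bonds

Let $\mathcal V=\operatorname{span}\{b_eb_e^T:e\in E\}$. On $\mathcal V$, the Hessian of the negative log-likelihood is proportional to the form $\Delta\mapsto\|L^{-1/2}\Delta L^{-1/2}\|_F^2$. The following lemma, proved in Appendix A, describes its geometry.

**Lemma 1.** *Let $M,N\in\mathcal L(G)$, and let $X_1,X_2,\dots$ be a Frobenius-orthonormal basis of $\{M^{-1/2}\Delta N^{-1/2}:\Delta\in\mathcal V\}$. Then*
$$\sum_jX_j^TX_j\preceq rI,\qquad \sum_jX_jX_j^T\preceq rI.$$

For $M=N=L$, a Gaussian error with the Cramér–Rao covariance is $\sqrt{2/n}\sum_jg_jX_j$ after whitening, where the $g_j$ are standard normal. By the lemma, its spectral norm is of order at most $\sqrt{r\log p/n}$.

### 3.2 A Newton-Type Estimator

To reach this rate with few samples, we maintain an upper bound $M\succeq L$ and improve it using the score matching objective
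$$F_{M,S}(\Theta)=\tfrac12\operatorname{Tr}(M^{-1}\Theta S\Theta)-\operatorname{Tr}(M^{-1}\Theta),\qquad\Theta\in\mathcal V.$$
Set $\ell=\log(p/\varepsilon)$ and $\beta=\varepsilon/12$. Each batch below consists of $n_0=\lceil Cr\ell^2/\varepsilon^2\rceil$ fresh samples, and $S$ denotes the covariance of the current batch.

> **Algorithm 1**
>
> **Initialization.** From one batch, set $M=\sum_{e\in E}2\,b_eb_e^T/S(b_e)$.
>
> **Repeat $\lceil C\ell\rceil$ times:**
> - From one batch, compute the Hessian $H$ of $F_{M,S}$ on $\mathcal V$.
> - Starting at $\Theta=0$, take $\lceil C\ell\rceil$ steps $\Theta\leftarrow\Theta-H^{-1}\nabla F_{M,S}(\Theta)$, each with a new batch.
> - Replace $M$ by any $M'\in\mathcal L(G)$ with $\Theta+\beta M\preceq M'\preceq\Theta+5\beta M$.
>
> **Result:** $M$.

**Theorem 2.** *For $0<\varepsilon\le1/2$ and every $L\in\mathcal L(G)$, Algorithm 1 uses $O(r\ell^4/\varepsilon^2)$ samples. With probability at least $3/4$, it returns $M$ with $L\preceq M\preceq(1+\varepsilon)L$.*

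The proof is in Appendix B. Each round solves linear systems and one semidefinite feasibility problem in $|E|$ variables, so the number of arithmetic operations is polynomial. Any upper bound on $r$ can be used in its place.

### 3.3 From Small Vertex Sets to the Whole Graph

For a Laplacian $M$ and a nonempty set $T\subseteq V$, let
$$M^T(y)=\min\{M(x):x=y\text{ on }T\}.$$
This is the form of the Schur complement onto $T$. For a connected graph, it is the precision form of the differences of the field on $T$.

**Theorem 3.** *Let $L_1,L_2\in\mathcal L(G)$, let $0<\eta\le c/\log p$, and let $d=Ck\log^4p/\eta$. If*
$$e^{-\eta}L_1^T\le L_2^T\le e^{\eta}L_1^T\qquad\text{for all }|T|\le d,$$
*then $\operatorname{dist}(L_1,L_2)\le C\eta\sqrt\tau\log^2p$.*

The proof is in Appendix C. Its main step shows that a typical level cut of an electrical potential consists of $O(k)$ ladder-like pieces. The edges of these pieces can be moved onto a small number of endpoints at little spectral cost.

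The corresponding estimator is any $\hat L\in\mathcal L(G)$ such that
$$\big|\log\big(\hat L^\dagger(b)/S(b)\big)\big|\le\eta/2\quad\text{for all nonzero }b\perp\mathbf 1\text{ with at most }d\text{ nonzero entries.} \tag{2}$$
This estimator establishes a sample bound. We do not claim that it can be computed efficiently.

## 4 MORE RELATED WORKS

**LGMRF estimation.** Ying et al. (2021) and Pavez (2022) bound the symmetrized Stein loss, which averages over the spectrum. Soloff et al. (2020) do so for M-matrices, and show that the maximum likelihood estimator (MLE) can still fail in spectral norm. Recent work sparsifies a fitted Laplacian spectrally (Echave-Sustaeta Rodríguez et al., 2026) or fits one through resistances (Kjellson et al., 2026). To our knowledge, the sample complexity of spectrally approximating the true Laplacian has not previously been characterized.

**Conditioning and graph structure.** Known minimax rates in spectral norm assume bounded eigenvalues (Cai et al., 2016). Kelner et al. (2020) remove conditioning assumptions for edge recovery, but need a lower bound on the partial correlations. Graph parameters also govern the existence of the Gaussian MLE (Uhler, 2012) and the performance of the preconditioned Lasso, where grid minors give lower bounds (Kelner et al., 2021).

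**Tools.** Lemma 1 uses the conformal decomposition of a vector into elementary vectors (Rockafellar, 1969). Algorithm 1 combines score matching (Hyvärinen, 2005; Forbes and Lauritzen, 2015) with recursive preconditioning in the style of Kamath et al. (2019). The chains in Appendix C resemble the fans and strips of Ding (2017), and the last step there is nested dissection (George, 1973).

## 5 EXAMPLES

Table 1 shows that graphs of similar size and degree can behave very differently.

| Candidate graph | $k$ | $r$ | $n(G,\varepsilon)$, up to logarithms |
|---|---|---|---|
| Grid with one row | $1$ | $1$ | $\varepsilon^{-2}$ |
| Grid with two rows | $2$ | $\Theta(p)$ | $\min\{\varepsilon^{-3},p\varepsilon^{-2}\}$ |
| Grid with three rows | $\Theta(p)$ | $\Theta(p)$ | $p\varepsilon^{-2}$ |

*Table 1: The three regimes. In the last case, contracting the two outer rows gives a $K_{2,p/3}$ minor.*

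**Nearly radial networks.** A graph with $p-1+q$ edges has $r\le q+1$. Algorithm 1 therefore learns it from $O((q+1)\ell^4/\varepsilon^2)$ samples, whatever its weights.

**Outerplanar graphs.** These have no $K_{2,3}$ minor and include all fans. Their worst-case error is $n^{-1/3}$ up to logarithmic factors, until $n$ reaches order $p^3$.

**Sparsity alone does not help.** For $G=K_p$, Theorem 1 shows that even a tree with unknown edges requires $\Omega(p/\varepsilon^2)$ samples. No sparsity penalty can improve on this order. The hard instances have widely varying weights, so they do not conflict with experiments that use weights in $[0.5,2]$.

## 6 CONCLUSION

Two graph parameters control spectral Laplacian estimation. The largest $K_{2,k}$ minor decides whether few samples suffice, and the largest bond rank determines the cost of high accuracy. Up to logarithmic factors, the bounds are tight for every graph at high accuracy and for every minor-closed family at all accuracies.

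Two questions remain open. For individual graphs with large $k$, the bounds can differ by a power of $k$ at lower accuracy. We also do not know whether the MLE, or another efficient estimator, attains the cube-root rate.

## References

- Bankevich, A. V. and Karpov, D. V. (2012). Bounds of the number of leaves of spanning trees. *J. Math. Sci.* 184.
- Bodlaender, H. L., van Leeuwen, J., Tan, R. and Thilikos, D. M. (1997). On interval routing schemes and treewidth. *Inform. Comput.* 139.
- Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.* 44.
- Ding, G. (2017). Graphs without large $K_{2,n}$-minors. arXiv preprint.
- Echave-Sustaeta Rodríguez, I., Abiad, A. and Röttger, F. (2026). Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models. arXiv:2606.16681.
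- Egilmez, H. E., Pavez, E. and Ortega, A. (2017). Graph learning from data under Laplacian and structural constraints. *IEEE J. Sel. Top. Signal Process.* 11.
- Forbes, P. G. M. and Lauritzen, S. (2015). Linear estimating equations for exponential families with application to Gaussian linear concentration models. *Linear Algebra Appl.* 473.
- George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM J. Numer. Anal.* 10.
- Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *JMLR* 6.
- Kamath, G., Li, J., Singhal, V. and Ullman, J. (2019). Privately learning high-dimensional distributions. *COLT*.
- Kelner, J., Koehler, F., Meka, R. and Moitra, A. (2020). Learning some popular Gaussian graphical models without condition number bounds. *NeurIPS*.
- Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.
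- Kjellson, C., Altafini, C. and Tegling, E. (2026). Fast graph Laplacian estimation using effective resistance. arXiv:2609.23668.
- Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge.
- Medvedovsky, Y., Treister, E. and Routtenberg, T. (2024). Efficient graph Laplacian estimation by proximal Newton. *AISTATS*.
- Pavez, E. (2022). Laplacian constrained precision matrix estimation: existence and high dimensional consistency. *AISTATS*.
- Robertson, N. and Seymour, P. D. (1986). Graph minors II. Algorithmic aspects of tree-width. *J. Algorithms* 7.
- Rockafellar, R. T. (1969). The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*.
- Shuman, D. I., Narang, S. K., Frossard, P., Ortega, A. and Vandergheynst, P. (2013). The emerging field of signal processing on graphs. *IEEE Signal Process. Mag.* 30.
- Soloff, J. A., Guntuboyina, A. and Jordan, M. I. (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.
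- Spielman, D. A. and Teng, S.-H. (2011). Spectral sparsification of graphs. *SIAM J. Comput.* 40.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Uhler, C. (2012). Geometry of maximum likelihood estimation in Gaussian graphical models. *Ann. Statist.* 40.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge.
- Ying, J., Cardoso, J. V. de M. and Palomar, D. P. (2021). Minimax estimation of Laplacian constrained precision matrices. *AISTATS*.

# Supplementary Materials

## A PROOF OF LEMMA 1

We first decompose any $\phi\in\mathbb R^V$ as
$$\phi=\text{const}+\sum_\alpha c_\alpha\mathbf 1_{A_\alpha},\qquad |b_e^T\phi|=\sum_\alpha c_\alpha|b_e^T\mathbf 1_{A_\alpha}|\quad(e\in E), \tag{3}$$
where $c_\alpha>0$ and each $A_\alpha$ is one side of a bond. Up to a constant, $\phi$ is a positive combination of the indicators of its proper superlevel sets. Split each such set into its connected components $U$. Up to a constant, $\mathbf 1_U$ is the sum of $\mathbf 1_{V\setminus D}$ over the components $D$ of $G-U$. Both $D$ and $V\setminus D$ are connected. Each edge leaving the superlevel set lies in exactly one of the resulting bonds, and no other edge lies in any of them. This proves (3).

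Take $v=N^{1/2}\phi$, and let $w$ be the weights of $N$. Let $P_\alpha$ project orthogonally onto the span of the vectors $M^{-1/2}b_e$ with $e$ in the bond of $A_\alpha$. Its rank is at most $r$. For $X=M^{-1/2}\Delta N^{-1/2}$, the vector $XN^{1/2}\mathbf 1_{A_\alpha}=M^{-1/2}\Delta\mathbf 1_{A_\alpha}$ lies in the range of $P_\alpha$. Hence, for an orthonormal basis $(f_i)$ of $\mathbf 1^\perp$,
$$f_i^TXv=\langle X,Y_i\rangle,\qquad Y_i=\sum_\alpha c_\alpha P_\alpha f_i\mathbf 1_{A_\alpha}^TN^{1/2}.$$
Bessel's inequality, Cauchy–Schwarz and (3) give
$$\begin{aligned}
\sum_j\|X_jv\|^2&\le\sum_i\|Y_i\|_F^2=\sum_i\sum_ew_e\Big\|\sum_\alpha c_\alpha(b_e^T\mathbf 1_{A_\alpha})P_\alpha f_i\Big\|^2\\
&\le\sum_ew_e|b_e^T\phi|\sum_\alpha c_\alpha|b_e^T\mathbf 1_{A_\alpha}|\operatorname{Tr}P_\alpha\ \le\ rN(\phi)=r\|v\|^2.
\end{aligned}$$
The other inequality follows by transposition. ∎

## B PROOF OF THEOREM 2

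### B.1 Sampling Error

Write $|\xi|_m=(\mathbb E|\xi|^m)^{1/m}$. Let $\Gamma$ be a centered Gaussian $d_1\times d_2$ matrix, and let $v=\max\{\|\mathbb E\Gamma\Gamma^T\|,\|\mathbb E\Gamma^T\Gamma\|\}$. Then $\Pr(\|\Gamma\|\ge t)\le(d_1+d_2)e^{-t^2/(2v)}$ (Tropp, 2012). Consequently,
$$\big|\,\|\Gamma\|\,\big|_m\lesssim\sqrt{mv}\qquad\text{for }m\ge\max\{2,\log(d_1+d_2)\}. \tag{4}$$

Let $\mathcal X$ be the space in Lemma 1 with the Frobenius inner product, and let $\Pi$ be the orthogonal projection onto it. Let $U$ be a $(p-1)\times n_0$ standard Gaussian matrix with $n_0\ge r$, and put $Z=UU^T/n_0-I$.

**Lemma 2.** *Let $m\ge C\log(pn_0)$. For a fixed linear map $\mathsf K:\mathcal X\to\mathcal X$ and a fixed matrix $Y$, both of norm at most one, the following have $|\cdot|_m$-norm $O(m\sqrt{r/n_0})$:*

*(a) the norm of the map $X\mapsto\Pi(XZ)$ on $\mathcal X$;*

*(b) the spectral norm of $\mathsf K\Pi(YZ)$.*

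*Proof.* Both quantities are seminorms of $Z$. Let $U'$ be an independent copy of $U$. By Jensen's inequality, we may replace $n_0Z$ by $UU^T-U'U'^T$. Rotating the pair $(U,U')$ by $45$ degrees shows that this matrix has the law of $UU'^T+U'U^T$. It therefore suffices to prove the bound $O(m\sqrt{rn_0})$ with $U'U^T$ in place of $Z$.

Define $T_U(X)=XU$ on $\mathcal X$. Then $\mathbb ET_U^*T_U=n_0I$, and $\mathbb ET_UT_U^*$ is left multiplication by $\sum_jX_jX_j^T\preceq rI$. By (4), $|\,\|T_U\|\,|_m\lesssim\sqrt{mn_0}$.

For (b), condition on $U$. The inner product of $\Gamma=\mathsf K\Pi(YU'U^T)$ with $X\in\mathcal X$ has variance
$$\|Y^T(\mathsf K^*X)U\|_F^2\le\|T_U\|^2\|X\|_F^2.$$
So the coordinates of $\Gamma$ in the basis $(X_j)$ have covariance at most $\|T_U\|^2I$. Lemma 1 gives $v\le r\|T_U\|^2$, and (4) applies.

For (a), the map is $\Gamma=T_U^*T_{U'}$. Conditionally on $U$, we have $\|\mathbb E\Gamma\Gamma^*\|\le r\|T_U\|^2$ and
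$$\mathbb E\|\Gamma X\|_F^2=\sum_j\|X^TX_jU\|_F^2\le\|W\|^2\|X\|_F^2,\qquad W=[X_1U,X_2U,\dots].$$
Here $\mathbb EWW^T\preceq n_0rI$ and $\mathbb EW^TW=I$, so $|\,\|W\|\,|_m\lesssim\sqrt{mn_0r}$. Apply (4) once more. ∎

### B.2 Convergence

With probability at least $0.9$, each $S(b_e)$ in the first batch is within a factor two of $R(e)$, by the chi-square tail bound. Then (1) gives $L\preceq M\preceq2p^2L$.

Consider a round with $L\preceq M\preceq\kappa L$. Identify $\mathcal V$ with $\mathcal X$ through $\iota(\Delta)=M^{-1/2}\Delta L^{-1/2}$. Newton steps do not depend on the choice of linear coordinates. Put
$$Y=\iota(L),\qquad \Xi=\iota(\Theta-L),\qquad Z=L^{1/2}SL^{1/2}-I.$$
Then $\|Y\|\le1$. The gradient of $F_{M,S}$ is $\Xi+\Pi((Y+\Xi)Z)$, and its Hessian is $X\mapsto X+\Pi(XZ)$.

Let $\gamma=\beta/7$, and apply Lemma 2 with $m$ a large multiple of $\ell$. By Markov's inequality and the choice of $n_0$, each of the $O(\ell^3)$ bounds below fails with probability at most $e^{-m}$, conditionally on the earlier batches. So all of them hold with probability at least $0.9$.

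Part (a) gives $\|H-I\|\le1/3$. Thus $\|H^{-1}\|\le3/2$, and $\mathsf K=I-H^{-1}$ has norm at most $1/2$. The errors of the inner iterates satisfy
$$\Xi_j=\mathsf K^j\Xi_0-\sum_{l<j}\mathsf K^{j-1-l}H^{-1}\Pi\big((Y+\Xi_l)Z_{l+1}\big),\qquad\|\Xi_0\|_F\le\sqrt p.$$
The batch $Z_{l+1}$ is independent of $H$ and $\Xi_l$. Applying part (b) to each summand gives
$$\|\Xi_j\|\le a_j:=2^{-j}\sqrt p+\tfrac32\gamma\sum_{l<j}2^{-(j-1-l)}(1+\|\Xi_l\|).$$
Since $\gamma\le1/6$, we have $a_{j+1}\le\frac34a_j+\frac32\gamma$. After $O(\ell)$ steps, $\|\Xi\|\le7\gamma=\beta$. Therefore
$$|\Theta(x)-L(x)|\le\beta\sqrt{M(x)L(x)}\le\beta M(x).$$

It follows that $L+3\beta M$ is feasible in the last step of the round, with slack $\beta M$ on both sides. Every feasible $M'$ satisfies
$$L\preceq M'\preceq L+6\beta M\preceq(1+\varepsilon\kappa/2)L.$$
After $O(\ell)$ rounds, $\kappa\le1+\varepsilon$. The algorithm uses $O(\ell^2)$ batches in total. ∎

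## C PROOF OF THEOREM 3

If $\eta<1/p$, then $T=V$ is allowed and there is nothing to prove. So assume $\eta\ge1/p$. By continuity, after doubling $\eta$, we may assume that all edges of $G$ have positive weight in both Laplacians. Write $w_i$ and $R_i$ for the weights and resistances of $L_i$. The hypothesis for $|T|=2$ gives $R_1/2\le R_2\le2R_1$.

### C.1 The Structure of a Bond

For a bond $(A,B)$, call the vertices of $B$ with a neighbor in $A$ the *terminals* of $B$.

**Lemma 3.** *Fix $z\in B$. All but $O(k)$ terminals of $B$ can be arranged in $O(k)$ disjoint sequences, called chains. Each chain $u_1,\dots,u_m$ has two further vertices $u_0,u_{m+1}$ and connected subgraphs $K_1,\dots,K_{m+1}$ of $G[B]$, called links, such that:*

1. *$K_j$ contains $u_{j-1}$ and $u_j$, and its other vertices have all their edges in $K_j$;*
2. *for $1\le j\le m$, every edge at $u_j$ lies in $K_j$, in $K_{j+1}$, or in the bond;*
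3. *the links of all chains are edge-disjoint and avoid $z$.*

*Proof.* Form a graph $G^\circ$ on the terminals together with $z$. A *piece* is a component of $G[B]-V(G^\circ)$. Join two vertices of $G^\circ$ if they are adjacent in $G$ or adjacent to a common piece. The graph $G^\circ$ is connected.

Consider a spanning tree of $G^\circ$ with at least three leaves. Its internal vertices and the pieces adjacent to them form a connected subset of $B$ that is adjacent to every leaf. Every leaf other than $z$ is also adjacent to $A$. By the definition of $k$, every spanning tree therefore has at most $k+1$ leaves.

A nontrivial connected graph with $q$ vertices of degree other than two has a spanning tree with at least $q/4$ leaves (Bankevich and Karpov, 2012). So the set $Q$ consisting of $z$ and all such vertices has size $O(k)$.

The components of $G^\circ-Q$ are paths. Fix a spanning tree. At most $|Q|-1$ of these paths have all their incident edges in the tree, and each of the others contains a leaf. Hence there are $O(k)$ paths.

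Write each path with at least three vertices as $u_0,\dots,u_{m+1}$, and take its interior as a chain. A piece adjacent to a chain vertex $u_j$ cannot meet both $u_{j-1}$ and $u_{j+1}$, because these are not adjacent in $G^\circ$. Let $K_j$ consist of the edge $u_{j-1}u_j$, if present, and the pieces attached exactly to this pair. For $j\le m$, include also the pieces attached only to $u_j$. These links have the stated properties. ∎

### C.2 Grouping the Terminals

Fix vertices $s\ne z$ and scale both Laplacians so that $R_1(s,z)=1$. Let $\psi$ satisfy $L_1\psi=b_{sz}$, with $\psi(z)=0$ and $\psi(s)=1$. Reciprocity and the maximum principle give
$$|\psi(u)-\psi(v)|\le R_1(u,v). \tag{5}$$

Put $P=p^5$. Call $t\in(0,1)$ *generic* if $|\psi(v)-t|\ge1/P$ for every $v$. By the maximum principle, $A=\{\psi>t\}$ and $B=\{\psi<t\}$ define a bond. By (5) and (1), its edges have $R_1\ge2/P$ and $w_i\le P$. Apply Lemma 3 to $B$ with $z$, and to $A$ with $s$.

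Call an edge *$i$-heavy* if $w_i\ge1/P$. For a run of consecutive chain vertices, define two quantities:

- $W_i$, the total $L_i$-weight of the $i$-heavy bond edges at those vertices;
- $\rho_i$, the sum of the $L_i$-resistances of the links between them.

The resistance of a link is measured inside that link. For a single terminal, $\rho_i=0$.

**Lemma 4.** *For generic $t$, the terminals on both sides can be partitioned into $O(k\log^3p/\eta)$ bins. Each bin is a single terminal or a run, and satisfies $W_i\rho_i\le\eta^2$ for $i=1,2$.*

*Proof.* We describe the side $B$. The side $A$ is symmetric.

*Step 1: covering a chain.* Place $u_j$ at the coordinate $\sigma_j$, the sum of the $L_1$-resistances of $K_1,\dots,K_j$. Let $y$ be the piecewise linear interpolation of the values $t-\psi(u_j)$. Let $a_j$ be the total $L_1$-weight of the bond edges at $u_j$. Kirchhoff's law shows that the slope of $y$ increases at $\sigma_j$ by at least $a_jy(\sigma_j)$. Thus
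$$y\text{ is convex and takes values in }[1/P,1]. \tag{6}$$

Fix $\lambda>0$. Call $u_j$ *active* if it meets a bond edge with $R_1\le\lambda$. Suppose that $u_j$ is active and that its window $(\sigma_j-4\lambda,\sigma_j+4\lambda)$ lies in $[\sigma_0,\sigma_{m+1}]$. Evaluate the tent of height one on this window at the chain vertices. Extend it harmonically inside the links and by zero elsewhere.

This function equals one at $u_j$ and vanishes on $A$, so its $L_1$-energy is at least $1/\lambda$. The links contribute at most $1/(2\lambda)$. Hence the weights $a_l$ in the window sum to at least $1/(2\lambda)$.

Consider a sequence of disjoint such windows on which $y$ is nondecreasing. If $y$ equals $y_0$ at the start of one, its slope after that window is at least $y_0/(2\lambda)$. So $y\ge5y_0$ by the end of the next window. By (6), the sequence has $O(\log p)$ members. The same holds where $y$ is nonincreasing. It follows that the active vertices are covered by $O(\log p)$ intervals of length $\lambda/100$.

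*Step 2: total leverage.* Fix $i\in\{1,2\}$, and let $F$ be the set of bond edges with $w_i\ge P^{-2}$. Their resistances $R_1$ lie in $[2/P,2P^2]$. Apply Step 1 on both sides at each dyadic scale in this range. Choose an active vertex in each interval that has one, and add the terminals outside the chains. This gives a set $T$ of size $O(k\log^2p)$. By Rayleigh monotonicity, each endpoint of each $e\in F$ is within $R_1$-distance $R_1(e)/50$ of a vertex of $T$.

Let $\tilde b=L_i^{-1/2}b$, and let $P_T$ project onto $\operatorname{span}\{\tilde b_{uv}:u,v\in T\}$. The squared distance from $\tilde b_e$ to this space is at most $8R_1(e)/50\le R_i(e)/2$. Since $\sum_ew_i(e)\tilde b_e\tilde b_e^T=I$,
$$\Lambda:=\sum_{e\in F}w_i(e)R_i(e)\le2\sum_{e\in F}w_i(e)\|P_T\tilde b_e\|^2\le2|T|\lesssim k\log^2p. \tag{7}$$

*Step 3: counting bad runs.* Call a run *bad* if $W_i\rho_i>\eta^2$, and consider any family of disjoint bad runs. Their values of $W_i$ lie in $[1/P,p^2P]$. Split the family into $O(\log p)$ classes, each with $W_i\in[\omega,2\omega)$ for some $\omega\ge1/P$. In such a class, $\rho_i>\eta^2/(2\omega)$.

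Let $h=\lceil1/\eta\rceil$. Within one class and one chain, collect successive runs into groups of $3h$. For each group, define a function that rises from zero to one across the first $h$ runs, equals one on the middle $h$, and falls to zero across the last $h$. Make both ramps linear in cumulative $L_i$-resistance. Extend the function harmonically inside the links and by zero elsewhere. Its $L_i$-energy is

- at most $4\omega/(h\eta^2)\le4h\omega$ on the links;
- at least $h\omega$ on $F$;
- at most $p^2/P^2\le\omega$ on the remaining edges.

So at least one sixth of its energy lies on $F$.

The functions of different groups have gradients with disjoint supports, so they are $L_i$-orthogonal. The number $\Lambda$ is the trace of $\sum_{e\in F}w_i(e)\tilde b_e\tilde b_e^T$. Hence there are at most $6\Lambda$ groups in each class. Including the leftover runs in each chain, a class contains $O(h(\Lambda+k))$ runs. By (7), the family has size $O(k\log^3p/\eta)$.

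Finally, partition each chain greedily into maximal runs that satisfy both required inequalities. Every bin except the last becomes bad, for some $i$, when the next vertex is added. These extended runs are disjoint for alternate bins, so Step 3 bounds the number of bins. ∎

### C.3 Comparing Two Potentials

For $T\subseteq T'$, write $M[T,T'](y)=M^{T'}(y)-M^T(y)\ge0$. If $M$ is connected, this is the supremum of $M^{T'}(y,u)^2/M^{T'}(u)$ over nonzero $u\in\mathbb R^{T'}$ that vanish on $T$.

Suppose that $M^{T'}$ and $N^{T'}$ agree within a factor $e^{\pm\delta}$, with $\delta\le1$. Their bilinear forms at $(y,u)$ then differ by at most $2\delta\sqrt{M^{T'}(y)M^{T'}(u)}$. Since $M^{T'}(y)=M^T(y)+M[T,T'](y)$, we obtain
$$N[T,T'](y)\lesssim M[T,T'](y)+\delta^2M^T(y). \tag{8}$$

**Lemma 5.** *For all $s\ne z$ and all $x$, the potential $\psi=L_1^{-1}b_{sz}$ satisfies*
$$|(L_2-L_1)(\psi,x)|\lesssim\eta\log p\,\sqrt{R_1(s,z)}\,\|x\|_{L_2}.$$

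*Proof.* Normalize as in Section C.2.

*Choosing levels.* Take the midpoint of every gap of length at least $2/P$ between consecutive values of $\psi$. These fewer than $p$ levels are generic. Arrange them in a balanced binary search tree with $D=O(\log p)$ layers, numbered from zero.

Each level $t$ has a search interval $J_t$, bounded by its nearest ancestors on either side and unbounded where there is none. Put $V_t=\{v:\psi(v)\in J_t\}$. The sets $V_t$ in one layer are disjoint. Assign every edge that crosses a level to the level closest to the root among those it crosses. An edge assigned to $t$ has both endpoints in $V_t$.

*Moving edges.* For each $t$, apply Lemma 4. In every bin that meets $V_t$, choose one vertex of $V_t$, and let $Y_t$ be the set of chosen vertices. Define $L_i'$ by moving both endpoints of every $i$-heavy edge assigned to $t$ to the chosen vertices of their bins. The new edges need not belong to $G$.

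The links between an old endpoint $u$ and its replacement $u'$ lie in $V_t$, by (6) and the maximum principle. By Cauchy–Schwarz, $(x(u)-x(u'))^2$ is at most $\rho_i$ times the $L_i$-energy of $x$ on these links. Each edge of $G$ is used in this way by at most one bin per layer. Summing over all moved endpoints gives
$$\sum w_i(e)\,(x(u)-x(u'))^2\le\eta^2D\,L_i(x).$$
By the triangle inequality, $\big|\|x\|_{L_i'}-\|x\|_{L_i}\big|\le\eta\sqrt{2D}\,\|x\|_{L_i}$. Set $\delta=C\eta\sqrt D\le1$. Then $L_i'$ and $L_i$ agree within $e^{\pm\delta}$. So do $(L_1')^T$ and $(L_2')^T$ for $|T|\le d$.

Let $L_i''$ be obtained from $L_i'$ by deleting the original edges that are not $i$-heavy. For $y\in[0,1]^V$, the minimum defining $M^T(y)$ is attained in $[0,1]^V$. Therefore
$$0\le(L_i')^T(y)-(L_i'')^T(y)\le p^2/P\le\eta^2/p. \tag{9}$$

*Splitting the error.* Let $Z_t$ consist of $s$, $z$ and the sets $Y_{t'}$ of the strict ancestors $t'$ of $t$. Put $Z_t^+=Z_t\cup Y_t$. Lemma 4 gives $|Z_t^+|\le d$. Let $T_j$ consist of $s$, $z$ and all sets $Y_t$ in layers with index less than $j$. Let $\psi_t$ be $\psi$ truncated to the closure of $J_t$. Since the intervals in one layer are disjoint,
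$$\sum_tL_1(\psi_t)\le D\,L_1(\psi)=D.$$

Every edge of $L_i''$ that leaves $V_t$ was assigned to a strict ancestor of $t$, so both of its endpoints lie in $Z_t$. Hence the minimization over $V_t\setminus Z_t$ separates from the other variables and involves only edges inside $V_t$. On that set, $\psi_t=\psi$. Moreover, $T_j\cap V_t=Z_t\cap V_t$ when $t$ is in layer $j$. Telescoping over the layers gives
$$L_i''[T_0,T_D](\psi)=\sum_tL_i''[Z_t,Z_t^+](\psi_t). \tag{10}$$

The function $\psi$ is $L_1$-harmonic outside $T_0=\{s,z\}$, so $L_1[T_0,V](\psi)=0$. By (8) and (9), the left side of (10) is $O(\delta^2)$ for $i=1$. Now apply (8) to $L_1'$ and $L_2'$ on each set $Z_t^+$, and use (9) for the fewer than $p$ terms. This gives
$$L_2''[T_0,T_D](\psi)\lesssim\delta^2+\delta^2\sum_tL_1(\psi_t)+\eta^2\lesssim\delta^2D.$$

An edge $e$ of $L_2''$ with an endpoint outside $T_D$ crosses no level, so $|b_e^T\psi|\le2p/P$. By (1) and (5),
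$$w_2(e)(b_e^T\psi)^2\le2(b_e^T\psi)^2/R_1(e)\le4p/P.$$
Summing over these edges gives $L_2''[T_D,V](\psi)\le2\eta^2$. Using (9) and then (8) to return to $L_2$, we conclude that
$$L_2[T_0,V](\psi)\lesssim\delta^2D\lesssim\eta^2\log^2p.$$

Let $\psi'=L_2^{-1}b_{sz}$. The left side of the last display equals $\|\psi-\psi'/R_2(s,z)\|_{L_2}^2$. Since $R_2(s,z)=1+O(\eta)$, it follows that $\|\psi-\psi'\|_{L_2}\lesssim\eta\log p$. Finally, $(L_2-L_1)(\psi,x)=L_2(\psi-\psi',x)$. ∎

### C.4 All Directions

Write $\Delta=L_2-L_1$. Suppose that $\phi$ is $L_1$-harmonic outside a set $T$, and let $c_{uv}\ge0$ be the weights of the Schur complement of $L_1$ onto $T$. Up to a constant,
$$\phi=\sum_{\{u,v\}\subseteq T}c_{uv}(\phi(u)-\phi(v))\,L_1^{-1}b_{uv}.$$
Schur complements preserve resistances, so (1) gives $\sum c_{uv}R_1(u,v)=|T|-1$. Lemma 5 and Cauchy–Schwarz then give
$$|\Delta(\phi,x)|\lesssim\eta\log p\,\sqrt{|T|}\,\|\phi\|_{L_1}\|x\|_{L_2}. \tag{11}$$
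The same holds with $L_1$ and $L_2$ exchanged.

Every subgraph of $G$ has a set of at most $\tau+1$ vertices whose removal leaves components of at most half its size (Robertson and Seymour, 1986). Start with $U_0=\emptyset$. Obtain $U_{j+1}$ from $U_j$ by adding such a separator for each component of $G-U_j$. After $O(\log p)$ steps, we reach $V$. Each component has $O(\tau\log p)$ outside neighbors.

For arbitrary $\phi$ and $x$, let $\phi_j$ be the $L_1$-harmonic extension of $\phi|_{U_j}$, and let $x_j$ be the $L_2$-harmonic extension of $x|_{U_j}$. Set $\phi_0=x_0=0$. Then
$$\Delta(\phi,x)=\sum_j\Delta(\phi_{j+1}-\phi_j,\ x-x_j)+\sum_j\Delta(\phi-\phi_{j+1},\ x_{j+1}-x_j).$$

In each term, both arguments vanish on $U_j$. The term and the energies of its arguments therefore split over the components of $G-U_j$. Restrict $\phi_{j+1}-\phi_j$ to one component and extend it by zero. The result is $L_1$-harmonic outside the separator of that component and its neighbors, a set of size $O(\tau\log p)$. By (11) and Cauchy–Schwarz over the components, the $j$th term of the first sum is at most
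$$C\eta\sqrt\tau\log^{3/2}p\;\|\phi_{j+1}-\phi_j\|_{L_1}\|x\|_{L_2}.$$

The increments $\phi_{j+1}-\phi_j$ are $L_1$-orthogonal, so their norms sum to $O(\sqrt{\log p})\|\phi\|_{L_1}$. The second sum is treated symmetrically. Hence
$$|\Delta(\phi,x)|\lesssim\eta\sqrt\tau\log^2p\;\|\phi\|_{L_1}\|x\|_{L_2}.$$
Take $\phi=x$ and use $|\log a|\le|a-1|/\sqrt a$ with $a=L_2(x)/L_1(x)$. ∎

## D PROOF OF THEOREM 1 AND COROLLARY 1

### D.1 Upper Bounds

The bound involving $r$ is Theorem 2. For the other bound, take $\eta=c\varepsilon/(\sqrt\tau\log^2p)$ and $d$ as in Theorem 3.

On a fixed subspace of dimension at most $d$, the empirical covariance has relative error at most $\eta/4$ with probability at least $1-2e^{-c\eta^2n}$, provided $n\ge Cd/\eta^2$ (Vershynin, 2018). A union bound over the supports shows that the true $L$ satisfies (2) with probability at least $3/4$ when
$$n\ge Cd\log p/\eta^2.$$
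This threshold is $O(k\tau^{3/2}\log^{11}p/\varepsilon^3)$.

On vectors supported on $T$ and summing to zero, $L^\dagger$ is the inverse form of the Schur complement onto $T$. So on this event, $L$ and any solution of (2) satisfy the hypothesis of Theorem 3.

### D.2 A Testing Bound

Let $G'$ be a connected minor of $G$. Consider Laplacians $L_0$ and $L_\sigma$ in $\mathcal L(G')$, for $\sigma\in\{\pm1\}^h$, and put $\Delta_\sigma=L_0^{-1/2}(L_\sigma-L_0)L_0^{-1/2}$. Suppose that $\beta\le1/30$ and
$$\|\Delta_\sigma\|_F\le15\beta,\qquad\|\Delta_\sigma-\Delta_{\sigma'}\|\ge\beta\ \text{ whenever }\sigma,\sigma'\text{ differ in at least }h/4\text{ places}. \tag{12}$$
We claim that $n(G,\beta/4)\ge ch/\beta^2$.

By the Varshamov–Gilbert bound, there are at least $\max\{2,e^{h/8}\}$ sign vectors with this separation. Their Laplacians have pairwise distance at least $2\beta/3$. Their Gaussian laws have pairwise Kullback–Leibler divergence $O(\beta^2)$.

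To transfer the family to $G$, choose connected branch sets for $G'$ that partition $V$. Give a spanning tree of each branch set a common weight $W$. Represent each edge of $G'$ by one edge of $G$, and give all other edges weight zero. Distances do not decrease, since we can test on functions that are constant on the branch sets. As $W\to\infty$, the pseudoinverses converge to those of the contracted networks, while the differences of the Laplacians stay fixed. So the divergences converge to those on $G'$.

The claim now follows from Fano's inequality for large $h$, and from the two-point bound for bounded $h$ (Tsybakov, 2009). The transfer maps spanning trees to spanning trees. Taking $G'$ to be one edge, with weights $1\pm\beta$, gives $n(G,\varepsilon)\ge c/\varepsilon^2$. This covers all cases in which $k$, or $\min\{r,1/\varepsilon\}$, is bounded by a constant.

### D.3 Two Families

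Set $\beta=4\varepsilon$.

**The bound $ck/\varepsilon^2$.** Contracting one edge of $K_{2,k}$ gives two adjacent vertices $s,z$ with $h=k-1$ common neighbors. Attach neighbor $j$ with weight one to $s$ if $\sigma_j=1$, and to $z$ otherwise. Give the edge $sz$ weight $h(\beta^{-2}-1)/4$. Every member of this family is a tree.

In the coordinates $g=\sqrt h\,(x_s-x_z)/(2\beta)$ and $\xi_j=x_j-(x_s+x_z)/2$,
$$L_\sigma(x)=g^2+\|\xi\|^2-2\beta g\,\frac{\sigma^T\xi}{\sqrt h}.$$
Let $L_0$ be the average of the family, so that $L_0(x)=g^2+\|\xi\|^2$. Then $\|\Delta_\sigma\|_F=\sqrt2\beta$ and $\|\Delta_\sigma-\Delta_{\sigma'}\|=\beta\|\sigma-\sigma'\|/\sqrt h$. Thus (12) holds.

**The bound $c\min\{r,1/\varepsilon\}/\varepsilon^2$.** A bond of rank $r$ has more than $r$ endpoints, so one of its sides has more than $r/2$ terminals. Contract the other side to a single vertex, the apex. Contract a spanning tree of the first side onto its terminals. After further contractions, we obtain the following minor for every $2\le q\le r/2$: a tree on $q$ vertices, with an apex adjacent to all of them.

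Take $q=\lfloor\min\{r/2,1/(5\beta)\}\rfloor$, $h=q-1$ and $\alpha=5q\beta\le1$. Fix the value at the apex to zero, orient the tree edges, and define
$$L_0(x)=\sum_v\deg(v)x_v^2+q^2\sum_{f=(u,v)}(x_u-x_v)^2,\qquad L_\sigma(x)=L_0(x)+\alpha\sum_{f=(u,v)}\sigma_f(x_u^2-x_v^2),$$
where degrees are taken in the tree. All weights are nonnegative, and the network is connected.

Sending current $1/q$ through each apex edge shows that every vertex has $L_0$-resistance at most $2/q$ to the apex. The matrix $L_\sigma-L_0$ is the symmetric part of $\alpha\sum_f\sigma_fb_f(e_u+e_v)^T$. Since $q^2\sum_fb_fb_f^T\preceq L_0$,
$$\|\Delta_\sigma\|_F^2\le\frac{\alpha^2}{q^2}\sum_{f=(u,v)}(e_u+e_v)^TL_0^{-1}(e_u+e_v)\le\frac{8\alpha^2}{q^2}\le(15\beta)^2,$$
where $L_0^{-1}$ is the inverse of the grounded matrix.

For separated $\sigma$ and $\sigma'$, let $x$ vanish at one tree vertex and have increments $x_u-x_v=(\sigma_f-\sigma_f')/2$. Let $y$ be the indicator of the tree. Then
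$$(L_\sigma-L_{\sigma'})(y,x)\ge\alpha h/2,\qquad L_0(y)=2h,\qquad L_0(x)\le3hq^2.$$
Hence $\|\Delta_\sigma-\Delta_{\sigma'}\|\ge\alpha/(2\sqrt6\,q)\ge\beta$, and (12) holds. This completes the proof of Theorem 1. ∎

### D.4 Minor-Closed Families

As shown above, $G$ has a minor consisting of an apex over a tree on at least $\lfloor r/2\rfloor$ vertices. A large tree has a long path or many leaves. These give a large fan or a large $K_{2,k}$ minor, respectively. So $r$ is bounded in the first case of Corollary 1.

In the second case, $k$ and $\tau$ are bounded, and the fan on $p$ vertices has $r=p-1$. In the third case, the family contains $K_{2,p-2}$. Since $r\le p-1$ for every graph, Theorem 1 gives all three rates. ∎
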